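# Universal Parameter Rules for the Two-Parameter Regularized Gauss-Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which relaxation parameters $\varepsilon_k=ak^{-p}$ and regularization parameters $\alpha_k=bk^{-q}$ make the iteratively regularized Gauss-Newton method locally convergent at every zero of every finite-dimensional real analytic mapping $F$. Local convergence means that, for an initial guess and a test function near a zero, the iterates stay near it and tend to a zero. No source, rank or cone condition is imposed. For exact data and exactly solved linear problems, the answer is $q\le 2p\le 2$, with the further restriction $q\le 2a$ when $p=1$. These rules give $\|F(x_k)\|\le\sqrt{\alpha_k}$. In particular, $\varepsilon_k=1/k$, $\alpha_k=1/k^2$ gives $\|F(x_k)\|\le 1/k$, however degenerate the zero is. Convergence persists under a relative error $\mu<1$ in the energy norm of the linear problems, provided $q<2a(1-\mu)$ when $p=1$.

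**Key words:** nonlinear least squares, iterative regularization, damped Gauss-Newton method, singular solutions, analytic mappings.

## 1 Introduction

Fitting a model exactly to finitely many observations leads to an equation
$$F(x)=0, \tag{1.1}$$
where $F$ maps an open subset of $\mathbb R^n$ into $\mathbb R^m$. For a neural network with a logistic or hyperbolic tangent activation function, $F$ is real analytic. Its zeros may be singular and non-isolated. For example, $F'$ loses rank when the output weight of a hidden unit vanishes.

With such problems in view, Kangro and Vaarmann [12] studied a two-parameter form of Bakushinskii's iteratively regularized Gauss-Newton method [3]. It contains a test function $u_0$, a regularization parameter $\alpha_k$, a relaxation parameter $\varepsilon_k$ and an approximate inverse. They proved linear convergence under the source condition
$$x^*-u_0=F'(x^*)^TF'(x^*)v,\qquad \|v\|\ \text{small}. \tag{1.2}$$
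Their assumptions imply $\varepsilon_k\ge1-\|v\|$, so the relaxation is slight. This leaves open what the second parameter can achieve. *Can the two parameters be prescribed, independently of the problem, so that the method converges locally for every analytic equation? If so, how must they be related?*

The existing theory restricts the problem instead. When $F'$ is merely Lipschitz continuous, it uses source conditions [5, 10], as does the line search version in [17]. In finite dimensions these require $x^*-u_0\perp\ker F'(x^*)$, which fails for almost every $u_0$ at an isolated singular zero. Accuracy estimates for stopped iterations with a normally solvable derivative are given in [4]. Without a source condition, convergence is known under structural restrictions on $F'$ [5], and subsequential convergence under the tangential cone condition [11]. The latter already excludes $F(x)=x^2$.

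Two results on related methods are close to our question. Pes and Rodriguez [16] explain why the minimal-norm Gauss-Newton method needs relaxation of its projection term, and choose this relaxation adaptively. Ahookhosh et al. [2] prove local convergence of a Levenberg-Marquardt method for analytic equations. That method has no test function, and both its admissible parameters and its proved rate depend on the Łojasiewicz exponent of the problem.

We answer the question completely for parameters that are powers of $k$. Section 2 proves convergence, and Section 3 shows that every other such rule fails.

## 2 Methods and Convergence Theorem

Put $M_k=F'(x_k)^TF'(x_k)+\alpha_kI$. The method of [12] is
$$x_{k+1}=x_k+\varepsilon_ks_k,\qquad s_k=-D_k\left[F'(x_k)^TF(x_k)+\alpha_k(x_k-u_0)\right], \tag{2.1}$$
where $D_k$ approximates $M_k^{-1}$. Let $h_k$ be the correction obtained with $D_k=M_k^{-1}$. We assume
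$$\|M_k^{1/2}(s_k-h_k)\|\le\mu\|M_k^{1/2}h_k\|,\qquad 0\le\mu<1. \tag{2.2}$$
For symmetric $D_k$, this follows from the condition $\|I-D_kM_k\|\le\mu$ used in [12]. Indeed, $I-D_kM_k$ is then self-adjoint for the scalar product defined by $M_k$, so its corresponding norm equals its spectral radius.

We start at an index $k_0\ge1$ and take
$$\varepsilon_k=ak^{-p}\le1,\qquad \alpha_k=bk^{-q},\qquad k\ge k_0, \tag{2.3}$$
with $a,b,q>0$ and $p\ge0$.

The method is *locally convergent* at a solution $x^*$ if every neighbourhood $V$ of $x^*$ admits a $\delta>0$ with the following property: whenever
$$\|x_{k_0}-x^*\|\le\delta,\qquad\|u_0-x^*\|\le\delta, \tag{2.4}$$
the iterates are defined, remain in $V$ and converge to a solution of (1.1). The rule (2.3) is *universal* if, for $\mu=0$, this holds at every zero of every real analytic $F$, for all $n$ and $m$.

**Theorem 1.** *Let $F$ be real analytic, $F(x^*)=0$, and let* (2.2), (2.3) *hold with $q\le2p$. Assume one of the following:*

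(A) $p<1$;

(B) $p=1$ *and* $q<2a(1-\mu)$;

(C) $p=1$, $\mu=0$ *and* $q=2a$.

*Then the method* (2.1) *is locally convergent at $x^*$. For sufficiently small $\delta$ in* (2.4),
$$\sum_k\|x_{k+1}-x_k\|<\infty,\qquad\|F(x_k)\|\le\sqrt{\alpha_k},\quad k\ge k_0.$$
*In cases* (A) *and* (B) *we also have $\|F(x_k)\|=o(\sqrt{\alpha_k})$. In these two cases, if $x^*$ belongs to a certain relatively open dense subset of the solution set, determined by $F$ alone, the limit is the solution nearest to $u_0$.*

We need some notation and two lemmas. Let $B$ be a closed ball in the domain of $F$, with centre $x^*$ and radius $R\le1$, and let $u_0\in B$. For real $t\ge1$ put $\alpha=bt^{-q}$ and
$$y(t,x)=\frac{F(x)}{\sqrt\alpha},\qquad g(x)=\tfrac12\|x-u_0\|^2,\qquad\Psi=g+\tfrac12\|y\|^2,$$
$$Q_t=\{x\in B:\ \|y(t,x)\|\le1\}.$$
At $(t,x)$ we use the norm
$$\|e\|_*^2=\|e\|^2+\alpha^{-1}\|F'(x)e\|^2 .$$
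Its scalar product is $\langle\cdot,\cdot\rangle$, and $\nabla$ denotes the gradient in $x$ *with respect to this scalar product*. The exact correction is then $h=-\nabla\Psi$, and $\|h\|_*^2\le2\Psi$ by the Cauchy-Schwarz inequality.

We call a set or function *definable* if it is definable in the o-minimal structure generated by restricted analytic functions and real powers [15]. The objects just introduced are definable, and so is $\arctan$. We use the following facts [9, 15].

* **(D1)** Algebraic operations, composition, derivatives, limits and suprema preserve definability. A definable family of nonempty sets has a definable selection.
* **(D2)** For a definable function $\varphi(t,r)$ there are finitely many definable $c_i(t)$ such that, on each interval of $\mathbb R\setminus\{c_i(t)\}_i$, the function $\varphi(t,\cdot)$ is either undefined, or $C^1$ and monotone.
* **(D3)** A definable function of $t$ is $C^2$ for large $t$. It either vanishes eventually or is asymptotic to $ct^r$ with $c\ne0$.

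Applying (D3) to derivatives shows that a definable $\varphi=O(t^r)$ satisfies $\varphi'=O(t^{r-1})$. It also shows that $t\varphi'\to0$ if $\varphi$ is bounded, because $\varphi'$ is then integrable at infinity. Another consequence is the following test.

* **(D4)** Let $\varphi(t,x)$ be definable, and let $\limsup_{t\to\infty}\varphi(t,x(t))\le0$ along every definable curve $x(t)\in Q_t$. Then $\varphi\le t^{-\gamma}$ on $Q_t$ for some $\gamma>0$ and all large $t$.

To see this, let $S(t)$ be the supremum of $\min(1,\max(\varphi,0))$ over $Q_t$. Select a curve on which this function is at least $S(t)/2$. Then $S(t)\to0$, and (D3) applies.

The first lemma takes the place of the source and cone conditions. Its proof uses a curve argument of the kind that gives the Bochnak-Łojasiewicz inequality [6].

**Lemma 1.** *There is $\gamma>0$ such that, for large $t$, uniformly in $x\in Q_t$ and $u_0\in B$,*
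$$\|h+\nabla g\|\le t^{-\gamma},\qquad\|h\|_*^2\ge\|y\|^2+\|\nabla g\|_*^2-5t^{-\gamma}. \tag{2.5}$$
*Along every definable curve $x(t)\in Q_t$,*
$$\|tx'(t)\|_*\le\tfrac q2\|h\|_*+o(1). \tag{2.6}$$

*Proof.* The vector $e=h+\nabla g=-\nabla(\frac12\|y\|^2)$ minimizes
$$\|e\|^2+\|y+\alpha^{-1/2}F'(x)e\|^2 .$$
The minimum is $\varphi=\|y\|^2-\|e\|_*^2$, which does not depend on $u_0$.

Along a definable curve in $Q_t$, both $x(t)$ and $y(t,x(t))$ are bounded. Hence $\tilde e=2tx'/q$ satisfies
$$\tilde e\to0,\qquad y+\alpha^{-1/2}F'(x)\tilde e=\frac{2t}q\frac d{dt}y(t,x(t))\to0. \tag{2.7}$$
Thus $\varphi\to0$ along the curve, and (D4) gives $\|e\|^2\le\varphi\le t^{-2\gamma}$. Moreover,
$$|\langle e,\nabla g\rangle|=|e^T(x-u_0)|\le2t^{-\gamma}.$$
Expanding $\|e-\nabla g\|_*^2$ proves (2.5). Finally, (2.7) gives $\|\tilde e\|_*\le\|y\|+o(1)$, and (2.6) follows from (2.5). □

The second lemma combines the bound of D'Acunto and Kurdyka [7] for curves of least slope with the Łojasiewicz summation argument, as used in [1, 13]. A related analysis of moving definable sets is given in [8]. From now on $c,C>0$ denote constants that may change from line to line.

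**Lemma 2.** *Let $E(t,x)$ be definable and $C^1$ in $x$ near $B$. Put $\sigma=\|\nabla E\|_*$.*

(a) *There are $L>0$ and finitely many definable functions $c_i(t)$ such that*
$$\min_i|E(t,x)-c_i(t)|\le L\sigma(t,x),\qquad x\in Q_t. \tag{2.8}$$

(b) *Let $x_k\in Q_k$, $E_k=E(k,x_k)$ and $\sigma_k=\sigma(k,x_k)$. Suppose that $E_k$ is bounded and, for some $\gamma>0$ and large $k$,*
$$E_{k+1}\le E_k-c\sigma_k^2/k+Ck^{-1-\gamma}. \tag{2.9}$$
*Then $\sum\sigma_k/k<\infty$.*

*Proof.* Let $\kappa(t,r)$ be the minimum of $\sigma$ on the compact set $\{x\in Q_t:E(t,x)=r\}$, with $\kappa=\infty$ if the set is empty. Select a definable minimizer $x(t,r)$.

By (D2), its domain in $r$ consists of a bounded number of points and of intervals on which all coordinates of $x$ and $y$ are $C^1$ and monotone. These coordinates are bounded. Hence $\int\|\partial_rx\|_*\,dr\le L$, with $L$ independent of $t$. Differentiating $E(t,x(t,r))=r$ gives $1\le\kappa\|\partial_rx\|_*$, so
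$$\int_{\mathbb R}\frac{dr}{\kappa(t,r)}\le L. \tag{2.10}$$

(a) Take the $c_i(t)$ given by (D2) for $\kappa$, regarded as undefined where it is infinite. Let $r=E(t,x)$ and $\ell=\min_i|r-c_i(t)|$. By monotonicity, $\kappa(t,\cdot)\le\kappa(t,r)\le\sigma(t,x)$ on one of the intervals $(r-\ell,r)$ and $(r,r+\ell)$. Now (2.10) gives (2.8).

(b) By (2.9), $E_k$ converges. Subtracting a constant, we assume that its limit is zero.

Put $\kappa_\infty(r)=\lim_{t\to\infty}\kappa(t,r)$. By (2.10) and Fatou's lemma, $1/\kappa_\infty$ is integrable. Thus (D3) gives $\theta\in(\frac12,1)$ with $\kappa_\infty(r)>r^\theta$ for small $r>0$. The threshold in $t$ beyond which $\kappa(t,r)\ge r^\theta$ is a finite definable function of $r$. It is therefore less than $r^{-N}$ for some $N>0$ and small $r$. Distinguishing $t\ge r^{-N}$ from $t<r^{-N}$, we obtain
$$\max(E_k,0)^\theta\le\sigma_k+k^{-\theta/N}$$
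for large $k$.

Choose $0<\beta<\min(\gamma/2,\theta/N)$ and put $V_k=E_k+k^{-2\beta}$. For large $k$,
$$V_k-V_{k+1}\ge c(\sigma_k+k^{-\beta})^2/k .$$
Thus $V_k$ decreases to zero, and $V_k^\theta\le2(\sigma_k+k^{-\beta})$. By concavity,
$$V_k^{1-\theta}-V_{k+1}^{1-\theta}\ge(1-\theta)V_k^{-\theta}(V_k-V_{k+1})\ge c\sigma_k/k .$$
Summation proves the assertion. □

*Proof of Theorem 1.* A subscript $k$ means evaluation at $(k,x_k)$. Note that $p\ge q/2>0$.

*Step 1. The iterates stay near $x^*$.* Let $0<\rho\le R/4$ and $\delta\le\rho$, and suppose that $\Psi_k\le\rho^2/2$. Then $\|x_k-u_0\|$, $\|y_k\|$ and $\|h_k\|_*$ are at most $\rho$. By (2.2),
$$\|s_k\|_*\le2\|h_k\|_*,\qquad\langle h_k,s_k\rangle\ge(1-\mu)\|h_k\|_*^2.$$
In particular, $x_k\in Q_k$ and $x_{k+1}\in B$. Since $q\le2p$, we have $\varepsilon_k\le C\sqrt{\alpha_k}$. Taylor's formula therefore gives
$$y(k,x_{k+1})=y_k+\varepsilon_k\alpha_k^{-1/2}F'(x_k)s_k+r_k,\qquad\|r_k\|\le C\varepsilon_k\|s_k\|^2. \tag{2.11}$$
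Consequently,
$$\Psi(k,x_{k+1})\le\Psi_k-\varepsilon_k(1-\mu-C\varepsilon_k)\|h_k\|_*^2+C\rho\varepsilon_k\|s_k\|^2, \tag{2.12}$$
and
$$\Psi_{k+1}-\Psi(k,x_{k+1})=\frac{(1+1/k)^q-1}2\|y(k,x_{k+1})\|^2\le\frac q{2k}\|y_k\|^2+Ck^{-1-p}.$$
The constants do not depend on $\rho$, $u_0$ or the iterates.

In cases (A) and (B), add these two inequalities and use $\|y_k\|^2\le\|h_k\|_*^2+5k^{-\gamma}$. We may assume $\gamma\le p$. For small $\rho$ and large $k$,
$$\Psi_{k+1}\le\Psi_k-c\varepsilon_k\|h_k\|_*^2+Ck^{-1-\gamma}. \tag{2.13}$$
In case (C) we have $s_k=h_k$ and $q/(2k)=\varepsilon_k$. Both parts of (2.5) then give
$$\Psi_{k+1}\le\Psi_k-\varepsilon_k(1-C\rho)\|\nabla g\|_*^2+Ck^{-1-\gamma}.$$

Thus in all cases $\Psi_{k+1}\le\Psi_k+Ck^{-1-\gamma}$ for $k\ge K$, if $\rho$ is small. Increase $K$ so that $C\sum_{k\ge K}k^{-1-\gamma}\le\rho^2/4$. For each of the finitely many earlier steps,
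$$\|s_k\|\le2\sqrt{2\Psi_k}\le C_k(\|x_k-x^*\|+\delta).$$
So a sufficiently small $\delta$ ensures $\Psi_k\le\rho^2/4$ for $k\le K$. By induction, $\Psi_k\le\rho^2/2$ for all $k$. Hence
$$\|x_k-x^*\|\le2\rho,\qquad\|F(x_k)\|\le\rho\sqrt{\alpha_k}.$$

*Step 2. Finite length for $p=1$.* In case (B), apply Lemma 2(b) to $E=\Psi$, using (2.13). It gives
$$\sum_k\varepsilon_k\|h_k\|_*<\infty, \tag{2.14}$$
which implies finite length. In case (C), the first part of (2.5) gives
$$g(x_{k+1})\le g(x_k)-\frac ak\|\nabla g\|_*^2+Ck^{-1-\gamma},\qquad\|x_{k+1}-x_k\|\le\frac ak\left(\|\nabla g\|_*+k^{-\gamma}\right).$$
Here Lemma 2(b) applies to $E=g$.

*Step 3. Finite length for $p<1$.* Put $G=t^{1-p}\Psi$ and $\sigma=\|\nabla G\|_*$, so that $\varepsilon_k\|h_k\|_*=a\sigma_k/k$. Let $c_i$ be the functions of Lemma 2(a) for $G$. Since $0\le G\le3t^{1-p}$ on $Q_t$, we may truncate them to the same range. Then $c_i''=O(t^{-1-p})$.

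Fix $i$ and put $E=G-c_i$. Along any definable curve in $Q_t$,
$$t\,\partial_tE=(1+E^2)\,t\frac d{dt}\arctan E-\langle\nabla G,tx'\rangle .$$
The first term is $o(1+E^2)$, because $\arctan E$ is bounded and definable. By (2.6), the absolute value of the second is at most $\sigma(\frac q2t^{p-1}\sigma+o(1))=o(1+\sigma^2)$. By (D4), after decreasing $\gamma$,
$$t\,\partial_tE\le t^{-\gamma}(1+E^2+\sigma^2)\quad\text{on }Q_t. \tag{2.15}$$

Next, (2.12) gives $E(k,x_{k+1})\le E_k-c\sigma_k^2/k$. We have
$$\partial_tG=t^{-p}\left[(1-p)g+\tfrac12(1-p+q)\|y\|^2\right],$$
so (2.11) shows that $\partial_tE(k,\cdot)$ changes by at most $Ck^{-1-p}\sigma_k$ between $x_k$ and $x_{k+1}$. Also, $\partial_t^2E(t,x_{k+1})=O(k^{-1-p})$ on $[k,k+1]$. Combining these estimates with (2.15), we get for large $k$
$$E_{k+1}\le E_k-c\sigma_k^2/k+Ck^{-1-\gamma}(1+E_k^2). \tag{2.16}$$

We show that $E_k=E_k^{(i)}$ is bounded for some $i$. If $|\tau|\sqrt{1+E^2}\le\frac12$, the mean value theorem places
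$$\arctan\left(E+\tau(1+E^2)\right)-\arctan E$$
between $\tau/4$ and $4\tau$. This applies for $\tau=O(1/k)$, since $E_k=O(k^{1-p})$. Hence (2.16) gives
$$\arctan E_{k+1}^{(i)}\le\arctan E_k^{(i)}+Ck^{-1-\gamma},$$
and each $E_k^{(i)}$ has a limit in $[-\infty,\infty]$.

Suppose that all these limits are infinite. By (2.8), for each large $k$ some index $i$ satisfies $\sigma_k^2\ge c(1+(E_k^{(i)})^2)$. For this index, (2.16) lowers the arctangent by at least $c/k$. The bounded sum $\sum_i\arctan E_k^{(i)}$ then decreases by at least $c/k-Ck^{-1-\gamma}$ at every step, which is impossible.

So some $E_k^{(i)}$ is bounded. For it, (2.16) reduces to (2.9), and Lemma 2(b) gives (2.14).

*Step 4. The limit.* In all cases $x_k\to\bar x$ and $F(\bar x)=0$. Assume now (A) or (B). By (2.14) and $\sum\varepsilon_k=\infty$, we have $\|h_k\|_*\to0$ along a subsequence. By (2.5), $y_k\to0$ along it. Since $\Psi_k$ and $g(x_k)$ converge, the whole sequence $y_k$ tends to zero.

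For the last assertion we use Thom stratifications [14]. Given a continuous subanalytic function $\nu$ on a compact subanalytic set $W$, and a subanalytic subset $A$, there is a finite partition of $W$ into $C^2$ manifolds, compatible with $A$, with the following property. If $z_k\in S'$ tends to $z\in S$ and $\ker d(\nu|_{S'})(z_k)$ tends to $T$, then $T\supset\ker d(\nu|_S)(z)$.

Let $Z$ be the solution set. For each closed ball $B'$ in the domain of $F$, apply this result to the coordinate $\nu$ on
$$W=\{(x,y,\nu):x\in B',\ \|y\|\le1,\ 0\le\nu\le1,\ F(x)=\nu y\},$$
with $A=(Z\cap B')\times\{(0,0)\}$. The interior points of these balls near which $Z$ coincides with a single stratum form a relatively open dense subset of $Z$.

Let $x^*$ be such a point, let $\delta$ be small, and let $e$ be tangent to $Z$ at $\bar x$. The points $(x_k,y_k,\sqrt{\alpha_k})$ tend to $(\bar x,0,0)$. Along a further subsequence, the stated property gives vectors $e_k\to e$ with $\alpha_k^{-1/2}F'(x_k)e_k\to0$. Therefore
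$$(\bar x-u_0)^Te=-\lim\langle h_k,e_k\rangle=0 .$$
Near $x^*$ the set $Z$ is a $C^2$ manifold. For small $\delta$, this normality identifies $\bar x$ as its point nearest to $u_0$. □

## 3 Necessity of the Conditions

**Theorem 2.** *The rule* (2.3) *is universal if and only if*
$$q\le2p\le2,\qquad\text{and}\quad q\le2a\ \text{ when }p=1. \tag{3.1}$$
*Moreover, let $\mu=0$, $p\le1$ and $q>2p$. Then there is an entire mapping $F:\mathbb R^3\to\mathbb R^2$ with $F(0)=0$ such that, for all $\delta,T>0$, some iteration with $\|x_{k_0}\|,\|u_0\|\le\delta$ leaves the ball $\|x\|\le T$.*

*Proof.* Sufficiency is contained in Theorem 1.

If $p>1$, take $F(x)=x^2$ and $u_0=0$. Then
$$x_{k+1}=x_k\left(1-\varepsilon_k\frac{2x_k^2+\alpha_k}{4x_k^2+\alpha_k}\right).$$
For $x_{k_0}\ne0$ the factors are positive and $\sum\varepsilon_k<\infty$, so the limit is not zero.

For the remaining cases write $x=(\xi,\eta,\zeta)$, choose an integer $d\ge2$ and put
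$$F=\phi\,(\cos\psi,\sin\psi),\qquad\phi=\xi^d+\eta^2,\qquad\psi=\xi e^\zeta,\qquad u_0=(u,0,0),\quad u>0 .$$
The correction $h=(h_\xi,h_\eta,h_\zeta)$ minimizes
$$\alpha^{-1}(\phi+\phi'h)^2+\alpha^{-1}\phi^2(\psi'h)^2+\|x+h-u_0\|^2. \tag{3.2}$$
Introduce
$$\Delta=(\xi-u,\zeta)^T,\qquad X=d\xi^{d-1},\qquad\nu=\alpha^{-1/2}\phi e^\zeta(1,\xi)^T,\qquad P=(I+\nu\nu^T)^{-1}.$$
With $w=(\phi+\phi'h)/\alpha$ and $e_1=(1,0)^T$, the normal equations give
$$h_\eta=-(1+2w)\eta,\qquad(h_\xi,h_\zeta)^T=-P(\Delta+wXe_1),\qquad w=\frac{\xi^d-\eta^2-X(P\Delta)_1}{\alpha+4\eta^2+X^2P_{11}}. \tag{3.3}$$

The plane $\eta=0$ is invariant. On it, for $\xi>0$, put
$$\chi=\frac{h_\xi}\xi,\qquad\omega=\frac{\xi^{2d+2}e^{2\zeta}}{\alpha+\xi^{2d+2}e^{2\zeta}}.$$
Minimizing (3.2) first over $h_\zeta$ and then over $\chi$, we find
$$h_\zeta=-\omega\chi-(1-\omega)\zeta,\qquad\chi=\frac{-d\xi^{2d}/\alpha+\omega\zeta+\xi(u-\xi)}{d^2\xi^{2d}/\alpha+\omega+\xi^2}.$$
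Thus $\chi$ is a weighted mean of $-1/d$, $\zeta$ and $u/\xi-1$. For bounded $\xi,\zeta,u$,
$$\xi^{2d+2}/\alpha\to\infty\quad\Longrightarrow\quad\chi\to-1/d,\quad h_\zeta\to1/d. \tag{3.4}$$

**The case $p=1$, $q>2a$.** Choose $d$ with $2a(d+1)<qd$ and start at $u_0$. Suppose that the iterates remain in $\|x\|\le1/d$ and converge to a solution, so that $\xi_k\to0$.

By the weighted mean property, $\chi_k>-1$ for all $k$, and $\chi_k\ge-1/d$ for large $k$. Hence $\xi_k>0$ and $\xi_k\ge ck^{-a/d}$. Now (3.4) applies and gives $\zeta_k\to\infty$, a contradiction. Since $u$ can be arbitrarily small, the rule is not universal.

**The case $p\le1$, $q>2p$.** We construct an orbit on which $\eta$ oscillates and holds $\xi$ near $u$ while $\alpha_k$ decreases. The orbit then lands on the plane $\eta=0$, where (3.4) drives it away.

Choose $d$ with $(2d+3)p/q<d-8$. Let $U>0$ be small and $u\in[U,2U]$. All estimates below refer to $U\to0$. Let $k_1$ be the first index with $\alpha_k\le\varepsilon_kU^d/50$, put $k_2=k_1\lceil\log^2U\rceil$, and let $k_3$ be the first index with $\alpha_k\le U^{2d+3}$. Since $\varepsilon_k=a(\alpha_k/b)^{p/q}$,
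$$\alpha_k\ge\tfrac12U^{2d+3},\qquad\varepsilon_k\ge U^{d-8}\qquad(k\le k_3).$$
It follows that $k_1\le k_3\le U^{-C}$ and $\alpha_{k_1}\ge U^{2d-8}/100$. Therefore $\alpha_k\ge U^{2d-7}$ for $k\le k_2$. In particular, $k_2<k_3$.

Start from $(u,\tau,0)$ and put
$$z_k=\eta_k\,(\varepsilon_ku^d/2)^{-1/2},\qquad\lambda_k=1-\varepsilon_k-2\varepsilon_kw_k,$$
so that $\eta_{k+1}=\lambda_k\eta_k$.

*Step 1. Control of $\xi$ and $\zeta$.* Call a step $k\le k_3$ *admissible* if $|z_k|\le2$, and either $k\le k_2$ or $|z_k|\ge\frac13$. In such a step $\alpha_k+4\eta_k^2\ge U^{2d-7}$.

Suppose also that $\|\Delta_k\|\le U^2$. The numerator of $w_k$ in (3.3) is then $u^d-\eta_k^2+O(U^{d+1})$. Consequently $w_kX_k=O(U^6)$, while $\|\nu_k\|^2=O(U^{-3})$. The eigenvalues of $P$ lie in $[cU^3,1]$, so
$$\|\Delta_{k+1}\|\le(1-c\varepsilon_kU^3)U^2+C\varepsilon_kU^6\le U^2 .$$
Thus $\|\Delta_k\|\le U^2$ as long as all preceding steps are admissible. If step $k$ is admissible too, (3.3) gives
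$$\lambda_k=1-\varepsilon_k-\frac{1-\varepsilon_kz_k^2/2+o(1)}{\beta_k+z_k^2},\qquad\beta_k=\frac{\alpha_k}{2\varepsilon_ku^d}.$$
For $k\ge k_1$ we have $\beta_k\le1/100$, and hence
$$\lambda_k\le-6\ \text{ if }|z_k|\le\tfrac13,\qquad\lambda_k\ge\tfrac15\ \text{ if }|z_k|=2. \tag{3.5}$$

*Step 2. Choice of $u$.* We must prevent an early factor $\lambda_k$ from being too small. Take $\tau=0$ and temporarily allow complex $u$ with $|u|<3U$.

For $k\le k_1$ and $\|\Delta_k\|\le U^2$ we have $P=I+O(U^7)$, $X_k^2/\alpha_k=O(U^5)$ and $w_kX_k=O(U^6)$. Hence
$$\Delta_{k+1}=(1-\varepsilon_k)\Delta_k+O(\varepsilon_kU^6).$$
By induction, $\|\Delta_k\|\le U^2$, the quantities (3.3) are holomorphic in $u$, and
$$\alpha_kw_k=u^d+O(U^{d+1}).$$
Cauchy's estimate gives $\partial(\alpha_kw_k)/\partial u\ge U^{d-1}$ on $[U,2U]$. Since $\varepsilon_k/\alpha_k$ increases, $\partial\lambda_k/\partial u\le-cU^{d-1}$ there.

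The values of $u\in[U,2U]$ for which $|\lambda_k|<U^{d+1}/k_1$ for some $k<k_1$ therefore have total measure $O(U^2)$. Fix $u$ outside this set. Then $|\lambda_k|\ge U^C$ for $\tau=0$ and all $k<k_1$.

*Step 3. Onset of the oscillation.* For $k\le k_1$ we have $\|M_k^{-1}\|\le1/\alpha_k\le U^{-2d}$. So, on the unit ball, the map $x_k\mapsto x_{k+1}$ and the function $\lambda_k$ have Lipschitz constants at most $U^{-C}$.

Put $\tau_0=U^{C_1k_1}$ with $C_1$ sufficiently large. Comparing with the orbit for $\tau=0$, we see that every $\tau\in[0,\tau_0]$ gives $|z_k|<\frac13$ for $k\le k_1$ and $|\lambda_k|\ge U^C/2$ for $k<k_1$. In particular, $|\eta_{k_1}|\ge U^{Ck_1}$ at $\tau=\tau_0$.

If $|z_k|<\frac13$ held on $[0,\tau_0]$ for all $k\le k_2$, then (3.5) would give
$$|\eta_{k_2}(\tau_0)|\ge6^{k_2-k_1}U^{Ck_1}>1,$$
a contradiction. Let $j\in(k_1,k_2]$ be the first index with $\max_{[0,\tau_0]}|z_j|\ge\frac13$, and let $\tau_1$ be the least $\tau\ge0$ with $|z_j|=\frac13$.

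On $[0,\tau_1]$ all steps up to and including $j$ are admissible. Also $z_{j+1}(0)=0$, and $|z_{j+1}(\tau_1)|\ge2$ by (3.5) and $\varepsilon_{j+1}\le\varepsilon_j$. Hence $|z_{j+1}|$ maps some closed subinterval $I_{j+1}$ onto $[\frac13,2]$.

*Step 4. Continuation and landing.* Suppose that $k\le k_3$, that all steps before $k$ are admissible on a closed interval $I_k$, and that $|z_k|$ maps $I_k$ onto $[\frac13,2]$. Then step $k$ is admissible, and $z_k$ has a constant sign on $I_k$, say positive.

By (3.5), $z_{k+1}\le-2$ where $z_k=\frac13$, and $z_{k+1}>0$ where $z_k=2$. Thus $z_{k+1}$ has a zero in $I_k$ and maps a closed subinterval $I_{k+1}$ onto $[-2,-\frac13]$. Continuing up to $k_3$, we obtain $\tau\in[0,\tau_0]$ with
$$\eta_{k_3+1}=0,\qquad\|\Delta_{k_3+1}\|\le U^2 .$$

*Step 5. Escape.* Fix $T>0$, and suppose that $|\zeta_k|\le T$ along this orbit. For $k>k_3$ and
$$\tfrac12e^{-4dT}U\le\xi_k\le3U \tag{3.6}$$
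we have $\xi_k^{2d+2}/\alpha_k\ge c_T/U$. If $U$ is small, (3.4) gives $-\frac12\le\chi_k\le0$ and $h_\zeta\ge1/(2d)$. In particular, $e^{-\varepsilon_k}\xi_k\le\xi_{k+1}\le\xi_k$.

By induction, (3.6) holds as long as $\sum_{k_3<i<k}\varepsilon_i\le4dT$. The series diverges. When this sum first exceeds $4dT$, we have $\zeta_k\ge2T-U^2>T$, a contradiction. Since $u$ and $\tau$ tend to zero with $U$, the theorem is proved. □

## 4 Concluding Remarks

The conditions (3.1) have a simple meaning. The total relaxation $\sum\varepsilon_k$ must be infinite. The linearization error requires $\varepsilon_k=O(\sqrt{\alpha_k})$. Finally, $\sqrt{\alpha_k}$ must not decay faster than $\prod_i(1-\varepsilon_i)$, the rate at which a relaxed Newton method reduces the residual. A constant relaxation parameter is never universal in (2.3). So the second parameter of [12] is both needed and sufficient for dispensing with the source condition (1.2) on analytic problems.

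The exponent in $\|F(x_k)\|\le\alpha_k^{1/2}$ cannot be raised. For $F(x)=x^d$ and $x_{k_0}=u_0>0$ the iterates are positive. If they tend to zero, then $h_k<0$ infinitely often, that is, $dx_k^{2d-1}>\alpha_k(u_0-x_k)$. Thus $F(x_k)\ge c\alpha_k^{d/(2d-1)}$ infinitely often, and $d$ is arbitrary. The best power rate that a rule (2.3) guarantees for all analytic problems is therefore $1/k$. It is attained precisely for $p=1$, $q=2$, $a\ge1$. When (1.2) is known to hold, the linear rate of [12] is of course preferable.

Neither analyticity nor finite dimension can simply be omitted from Theorem 1. The smooth function $e^{-1/x^2}(2+\sin x^{-3})$ and the quadratic mapping $F(x)_j=x_j^2-2x_j/j$ on $\ell^2$ both have points arbitrarily close to the origin where $F'(x)^*F(x)=0$ and $F(x)\ne0$. If $x_{k_0}=u_0$ is such a point, the iteration does not move.

The results concern solvable equations with exact data, and the proof gives no explicit value of $\delta$. For $q>2p$, Theorem 2 establishes arbitrarily large excursions from arbitrarily accurate initial guesses. It does not decide whether these orbits eventually return and converge.
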